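# Jeffreys-prior penalty and finite-sample validity of likelihood ratio inference in binomial-response generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio from Jeffreys-prior penalized logistic regression is shown to obey a finite-sample Wilks-type bound, for every full-rank model matrix and every parameter value. With $p$ parameters, its logarithm is at most $4p+2\log(1/\alpha)+\log(1/q)$ with probability at least $1-\alpha$. Here $q$ is the probability, under the usual normal approximation, that all linear predictors are estimated to within one unit. The last term accounts for the known failure of coverage at large parameter values, and leads to confidence regions that are free of that failure. The power $1/2$ of the information determinant in Jeffreys' prior is shown to be critical. Among models with $p\ge3$ and a fixed bound on the asymptotic variances of the fitted log odds, design-free critical values exist at all levels if and only if the power is at least $1/2$. For $p\geq4$ and $N$ trials, the worst-case mean of the statistic has exact order $p\log(N/p)$ below that power, and $p\log\min\{p,\log(N/p)\}$ at and above it. Jeffreys' power is also the smallest that works for the probit, log-log and complementary log-log links.

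Keywords: *logit*; *probit*; *penalized likelihood*; *coverage*; *rare events*; *Wilks' theorem*; *reverse Brascamp–Lieb inequality*

## 1 Introduction

Logistic regressions with sparse or separated data are now routinely fitted by penalizing the likelihood with Jeffreys' prior. Let $Y_1,\ldots,Y_n$ be independent binomial variables with totals $m_i$, and put $N=\sum_i m_i$. The $n\times p$ model matrix $X$ has rows $x_i$ and is of full rank $p$ throughout. At the parameter value $b$, the success probabilities are $\pi_i(b)=G(x_i^\top b)$ with $G(\eta)=e^\eta/(1+e^\eta)$. The log-likelihood and expected information are
$$
l(b)=\sum_i\{y_ix_i^\top b-m_i\log(1+e^{x_i^\top b})\},\qquad J(b)=\sum_iw_i(b)x_ix_i^\top,
$$
where $w_i(b)=m_i\omega(x_i^\top b)$ and $\omega(\eta)=e^\eta/(1+e^\eta)^2$. The true parameter is $\beta$. For $a\ge0$, define
$$
l^\dagger(b;a)=l(b)+a\log|J(b)|,\qquad \Lambda_a(\beta)=\sup_b l^\dagger(b;a)-l^\dagger(\beta;a), \tag{1}
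$$
and write $\Lambda$ for $\Lambda_{1/2}$.

Firth (1993) showed that $a=1/2$ removes the leading asymptotic bias of maximum likelihood. Heinze & Schemper (2002) proposed inference based on the penalized likelihood ratio, which has become standard practice. Kosmidis & Firth (2021) proved that the estimates are finite for every $a>0$. They also pointed out a cost of finiteness: confidence regions from the penalized likelihood must fail to cover sufficiently large parameters, at any nominal level. They left the inferential properties of (1), and the choice of $a$, as open topics.

Existing finite-sample theory concerns the unpenalized ratio. Results based on quadratic expansion (Spokoiny, 2012; Naumov et al., 2026) require conditions on the design and sample size. The closest work to ours is Chardon, Pathak & Zhivotovskiy (2026), who impose no conditions. They prove that $\Lambda_0(\beta)\le p\log(eN/p)+\log(1/\alpha)$ with probability at least $1-\alpha$, and that this order is attained when $p\ge3$. Ordinary likelihood ratios therefore have no critical value that serves for all designs.

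Their lower bound comes from overfitting isolated rare events. Example 1 builds on that mechanism, adding observations that weaken the effect of the penalty, and shows that no power below $1/2$ is a cure.

**Example 1:** For an integer $M\ge4$, put $R=M^2$, $u_k=(\cos(2\pi k/M),\sin(2\pi k/M))$ and $d_{jk}=R(1-u_j^\top u_k)$, with indices modulo $M$. If $j$ and $k$ are at circular distance $\delta$, then $8\delta^2\le d_{jk}\le2\pi^2\delta^2$. Hence
$$
d_{jj}=0,\qquad d_{j,j+1}\le2\pi^2,\qquad \sum_ke^{-d_{jk}}\le2. \tag{2}
$$
Fix $\kappa\geq 1$. Take inner rows $(1,u_k)$ with totals $\lceil\kappa e^R\rceil$, outer rows $(1,2u_k)$ with totals one, and $\beta=(-R-\log M,0,0)$. As $M\to\infty$, the expected number of events tends to $\kappa$ and $J(\beta)\to\kappa\,\mathrm{diag}(1,1/2,1/2)$. The largest asymptotic variance of a fitted log odds tends to $9/\kappa$.

With probability tending to $\kappa e^{-\kappa}$ there is exactly one event, at an inner row $j$. At $b=(-2R,Ru_j)$, the inner linear predictors are $-R-d_{jk}$ and the outer ones are $-2d_{jk}$. So (2) gives $l(b)-l(\beta)\ge\log M-2\kappa-4$. The rows $(1,u_j)$, $(1,2u_j)$ and $(1,2u_{j+1})$ have determinant $\pm2\sin(2\pi/M)$, and their weights at $b$ are at least $\kappa/4$, $1/4$ and $\omega(4\pi^2)$. By the Cauchy–Binet formula, $M^2|J(b)|$ is bounded away from zero. Thus, on this event,
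$$
\Lambda_a(\beta)\ge(1-2a)\log M-O(1),
$$
which diverges whenever $a<1/2$.

This paper shows that at $a=1/2$ no such example exists. Section 2 gives an explicit bound for $\Lambda(\beta)$ that needs only full rank, uses it to restore coverage over the whole parameter space, and determines the worst-case order of the mean of $\Lambda_a(\beta)$ for every $a$. Section 3 treats other links and multi-category responses. Together the results characterize Jeffreys' power by a finite-sample property that makes no reference to bias. All proofs are in the Supplementary Material.

## 2 Logistic regression

### 2.1 Preamble

Let $\zeta\sim N_p\{0,J(\beta)^{-1}\}$, which is the usual approximation to the estimation error, and define
$$
q(\beta)=\mathrm{pr}\Big(\max_i|x_i^\top\zeta|\le1\Big),\qquad v(\beta)=\max_ix_i^\top J(\beta)^{-1}x_i .
$$
These are definitions only; the normal approximation is never assumed to be accurate. Under classical asymptotics, $v(\beta)\to0$ and $q(\beta)\to1$.

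### 2.2 Coverage

**Theorem 1:** *Suppose that $X$ has full rank. For every $\beta\in\Re^p$, $\gamma\ge1$ and $\alpha\in(0,1)$,*
$$
\mathrm{pr}_\beta\left\{\Lambda(\beta)>\log\frac1{q(\beta)}+p\log(46\gamma)+\Big(1+\frac1\gamma\Big)\log\frac1\alpha\right\}\le\alpha .
$$

The choice $\gamma=1$ gives the bound in the abstract. The choice $\gamma=1+p^{-1}\log(1/\alpha)$ gives the critical value
$$
\log\{1/q(\beta)\}+\log(1/\alpha)+p\log\{1+p^{-1}\log(1/\alpha)\}+5p,
$$
whose leading term as $\alpha\to0$ agrees with that for $\chi^2_p/2$. The bounds continue to hold if a local maximum is used in (1), or if nuisance parameters are profiled out of $l^\dagger(\beta;1/2)$, because neither change can increase the statistic.

The idea of the proof is that $e^{l(b)}|J(b)|^{1/2}$ has the form of a Laplace approximation to the marginal likelihood under the prior $|J(b)|$, which is uniform on the mean of the sufficient statistic; compare the criterion of Wallace & Freeman (1987). One half of that approximation turns out to hold for all data and all designs:
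$$
\int e^{l(b)}|J(b)|\,db\ \ge\ \Big(\frac{\sqrt\pi}4\Big)^p\max_b e^{l(b)}|J(b)|^{1/2}. \tag{3}
$$
Inequality (3) follows from the reverse Brascamp–Lieb inequality, with the hat values as exponents.

The next result describes the term involving $q(\beta)$.

**Proposition 1:**

i) *If $r=\min\{p\,v(\beta),\ v(\beta)\log(2n/p),\ 1/\min_iw_i(\beta)\}$, then $\log\{1/q(\beta)\}\le(p/2)\log(4+8r)$.*

ii) *For fixed $X$ and totals, $\Lambda(\beta)-\log\{1/q(\beta)\}$ is bounded below, uniformly in $\beta$ and the data.*

Theorem 1 and part ii) show that, in any given design, $\Lambda(\beta)=\log\{1/q(\beta)\}+O_{\rm pr}(1)$ uniformly in $\beta$. The loss of coverage noted by Kosmidis & Firth (2021, §2.2) is thus due to a known, non-random drift, which can be subtracted. Put
$$
\mathcal C_\alpha=\big\{b:\Lambda(b)\le\log\{1/q(b)\}+4p+2\log(1/\alpha)\big\},
$$
and let $\Delta^2(b,\beta)=\sum_im_i\{\arcsin\sqrt{\pi_i(b)}-\arcsin\sqrt{\pi_i(\beta)}\}^2$.

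**Corollary 1:** *For all $\beta,b\in\Re^p$,*
$$
\mathrm{pr}_\beta(\beta\in\mathcal C_\alpha)\ge1-\alpha,\qquad 
\mathrm{pr}_\beta(b\in\mathcal C_\alpha)\le\alpha^{-1}q(\beta)^{-1/2}\exp\{3p-3\Delta^2(b,\beta)/8\}.
$$

The second inequality involves $q$ only at the true value. The correction therefore does not prevent the rejection of distant false values, however small their own $q(b)$ may be.

### 2.3 The power of the penalty

Let $\mathcal M(p,v)$ be the class of all choices of $X$, totals and $\beta$ with $p$ parameters and $v(\beta)\le v$. This restriction bounds the drift, but it allows arbitrarily rare events and does not require $p/N$ to tend to zero. Call $\Lambda_a$ *uniformly tight* on $\mathcal M(p,v)$ if, for every $\alpha>0$, there is a finite $t$ such that $\mathrm{pr}_\beta\{\Lambda_a(\beta)>t\}\le\alpha$ throughout the class. Let $B_a(N,p,v)$ be the supremum of $E_\beta\Lambda_a(\beta)$ over members with at most $N$ trials.

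**Theorem 2:** *Fix $a\ge0$ and $v>0$.*

i) *For every $p\ge3$, $\Lambda_a$ is uniformly tight on $\mathcal M(p,v)$ if and only if $a\ge1/2$.*

ii) *There is a constant $C$, depending only on $a$ and $v$, such that for all $p\ge4$ and $N\ge Cp$, $B_a(N,p,v)$ is within a factor $C$ of*
$$
\begin{cases}p\log(N/p), & a<1/2,\\ p\log\min\{p,\log(N/p)\}, & a\ge1/2.\end{cases}
$$

Every power below $1/2$ thus has the same worst-case order as no penalty at all. The case $a=0$ shows that the improvement at $a=1/2$ is due to the penalty, and not to the restriction on $v(\beta)$. Powers above $1/2$ bring no further improvement in order.

## 3 Non-logistic link functions and multi-category responses

### 3.1 Preamble

With a non-logistic link, Jeffreys' prior is no longer the bias-reducing penalty. Such links therefore test whether the threshold in Theorem 2 is tied to bias reduction.

### 3.2 Non-logistic link functions

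For a general inverse link $G$, put $g=G'$, $\lambda=g/\{G(1-G)\}$ and $\omega=\lambda g$. Define $\Lambda_a$ by (1), with the corresponding log-likelihood and weights. The largest asymptotic variance of a fitted log odds is now
$$
v(\beta)=\max_i\lambda(x_i^\top\beta)^2\,x_i^\top J(\beta)^{-1}x_i,
$$
and $\mathcal M(p,v)$ is defined accordingly.

**Theorem 3:** *For the probit, log-log and complementary log-log links, $\Lambda_{1/2}$ is uniformly tight on $\mathcal M(p,v)$ for all $p$ and $v>0$. If $p\ge3$ and $0\le a<1/2$, then $\Lambda_a$ is not.*

### 3.3 Multi-category responses

Let $T_1,\ldots,T_n$ be independent, finitely supported random vectors in $\Re^p$, where $T_i$ has mass function proportional to $\exp(b^\top t)$ times a known function of $t$. Suppose that $J(b)=\mathrm{cov}_b(\sum_iT_i)$ is nonsingular. Multinomial and conditional logistic regressions have this form. Let $q(\beta)$ be the probability that $|\zeta^\top(t-t')|\le1$ for every $i$ and all $t,t'$ in the support of $T_i$.

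**Theorem 4:** *For these models, Theorem 1 holds with $46$ replaced by $81\sqrt p$.*

## 4 Illustrations

For a single binomial observation with log odds $b$, we have $q(b)=2\Phi\{w_1(b)^{1/2}\}-1$. If $y_1=0$, then $\Lambda(b)$ and $\log\{1/q(b)\}$ both grow like $|b|/2$ as $b\to-\infty$, and their difference has a negative limit. The usual penalized likelihood interval is bounded, whereas $\mathcal C_\alpha$ contains all sufficiently negative $b$, as coverage requires.

Next take $p=10$, $N=10^6$, $v(\beta)\le0.1$ and $\alpha=0.05$. Theorem 1 with $\gamma=1$ and Proposition 1 give a critical value below $57$, which would be unchanged for any larger $N$. The bound of Chardon et al. (2026) for the unpenalized statistic is about $128$, and increases with $N$. The asymptotic value is $9.2$, so both guarantees are conservative in regular designs.

## 5 Concluding remarks

Powers near $0.1$ have been studied for the prediction of rare events (Elgmati et al., 2015; Puhr et al., 2017). Theorem 2 does not bear on their predictive merits in a particular design. It does show that they give up the design-free calibration that is available at $a=1/2$.

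The numerical constants here have not been optimized. The bound for profile statistics uses the full dimension $p$, and nothing is claimed about Wald statistics. For non-logistic links, the exact dependence on $p$ and $N$ remains open.

## Supplementary material

Splitting binomial observations into Bernoulli trials changes none of $l$, $J$, $q$ and $v$. We therefore take $m_i=1$ in Sections S1 and S2, and for the upper bounds in Sections S4 and S5. Then $L_b(y)=e^{l(b)}$ is the probability of $y$. The convex conjugate of $f$ is $f^*(s)=\sup_\delta\{s^\top\delta-f(\delta)\}$.

Two published inequalities are central.

*Reverse Brascamp–Lieb inequality* (Barthe, 1998). Let $e_i$ be unit vectors in $\Re^p$ and let $h_i>0$ satisfy $\sum_ih_ie_ie_i^\top=I$. Suppose that $F_i\ge0$ are integrable on $\Re$, that $F\geq 0$ is measurable, and that $F(\sum_ih_it_ie_i)\ge\prod_iF_i(t_i)^{h_i}$ for all real $t_i$. Then $\int F\ge\prod_i(\int F_i)^{h_i}$.

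*Functional Santaló inequality* (Ball, 1986; Artstein-Avidan, Klartag & Milman, 2004). If $\psi:\Re^p\to\Re\cup\{\infty\}$ is even and convex, with $0<\int e^{-\psi}<\infty$, then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^p$.

### S1 Proof of inequality (3)

**Lemma 1.** *Let $f:\Re^p\to\Re$ be bounded below, with a continuous, positive definite Hessian and $f(0)=0$. Then $\int e^{-f}|\nabla^2f|\ge2^{-p}\int e^{-f^*}$.*

*Proof.* The gradient of $f$ maps $\Re^p$ diffeomorphically onto the interior $D$ of the convex set $\{f^*<\infty\}$ (Rockafellar, 1970, Theorem 26.5). That convex set contains zero, because $f$ is bounded below. So every $s\in D$ has $s/2\in D$, and equals $2\nabla f(\delta)$ for some $\delta$. Convexity gives $0=f(0)\ge f(\delta)-s^\top\delta/2$, whence $f^*(s)\ge s^\top\delta-f(\delta)\ge f(\delta)$. Substituting $s=2\nabla f(\delta)$ in $\int_De^{-f^*(s)}ds$ completes the proof. □

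**Lemma 2.** *Let $f(\delta)=\sum_if_i(x_i^\top\delta)$, where the $f_i$ are finite convex functions with $f_i(0)=0$. Suppose that positive numbers $w_i$ and $c_0$ satisfy*
$$
\int\exp\{-f_i^*(s)/h\}\,ds\ge c_0(w_ih)^{1/2}\qquad(0<h\le1). \tag{S1}
$$
*Then $\int e^{-f^*}\ge c_0^p|J|^{1/2}$, where $J=\sum_iw_ix_ix_i^\top$.*

*Proof.* Discard any zero rows. Put $h_i=w_ix_i^\top J^{-1}x_i\in(0,1]$ and $e_i=(w_i/h_i)^{1/2}J^{-1/2}x_i$. The $e_i$ are unit vectors, $\sum_ih_ie_ie_i^\top=I$ and $\sum_ih_i=p$. If $s_i=(w_ih_i)^{1/2}t_i$, then
$$
J^{1/2}\sum_ih_it_ie_i=\sum_is_ix_i,\qquad f^*\Big(\sum_is_ix_i\Big)\le\sum_if_i^*(s_i).
$$
Apply the reverse Brascamp–Lieb inequality to $F(z)=\exp\{-f^*(J^{1/2}z)\}$ and $F_i(t)=\exp[-f_i^*\{(w_ih_i)^{1/2}t\}/h_i]$. By (S1), $\int F_i\ge c_0$. □

To prove (3), fix $y$ and $b_0$, and let $f(\delta)=l(b_0)-l(b_0+\delta)$. This function satisfies the conditions of Lemma 1, with Hessian $J(b_0+\delta)$. Its summands are $f_i(t)=\log(1-\pi_i+\pi_ie^t)-y_it$, where $\pi_i$ and $w_i$ are evaluated at $b_0$. For $u\in[0,1]$,
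$$
f_i^*(u-y_i)=u\log\frac u{\pi_i}+(1-u)\log\frac{1-u}{1-\pi_i}\le\frac{(u-\pi_i)^2}{w_i}.
$$
Put $u=\pi_i+(w_ih)^{1/2}t$. When $h\le1$, the range of $t$ contains $[-z,1/z]$, where $z^2=\pi_i/(1-\pi_i)$. So (S1) holds with $c_0=\sqrt\pi/2$, provided that $\int_{-z}^{1/z}e^{-t^2}dt\ge\sqrt\pi/2$.

By symmetry it is enough to check this for $z\le1$. Since $x-1/x\ge\log x$ for $x\ge1$,
$$
\int_{1/z}^\infty e^{-t^2}dt=\int_0^zt^{-2}e^{-1/t^2}dt\le\int_0^ze^{-t^2}dt,
$$
as required. Lemmas 1 and 2 now give (3). The argument is unchanged if the linear predictors include fixed offsets. □

### S2 Proof of Theorem 1

We prove a slightly more general statement, for use in Section S4. Let $L_b^o$ and $J^o(b)$ be the likelihood and information for linear predictors $o_i+x_i^\top b$, with arbitrary fixed offsets $o_i$. Put
$$
S^o(y)=\sup_b\frac{L_b^o(y)|J^o(b)|^{1/2}}{L_\beta(y)|J(\beta)|^{1/2}} .
$$
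We shall show that
$$
E_\beta\{(S^o)^{\gamma/(1+\gamma)}\}\le\{(46\gamma)^p/q(\beta)\}^{\gamma/(1+\gamma)}. \tag{S2}
$$
With zero offsets $S^o=e^{\Lambda(\beta)}$, so Theorem 1 follows from (S2) and Markov's inequality.

Let $Z_i=\{Y_i-\pi_i(\beta)\}x_i$, $\epsilon=1/(2\gamma)$ and $\mathcal P=\{\theta:\max_i|x_i^\top\theta|\le1\}$. Define $\psi(\theta)=\theta^\top J(\beta)\theta/2$ on $\mathcal P$, and $\psi=\infty$ elsewhere. With $A_k=\int e^{-k\psi}$,
$$
A_2\le A_1=(2\pi)^{p/2}|J(\beta)|^{-1/2}q(\beta).
$$
Set
$$
H(Y)=\frac1{A_2}\int_{\mathcal P}\prod_i(1-\epsilon\theta^\top Z_i)^{-1}e^{-2\psi(\theta)}d\theta,\qquad \mathcal L(s)=\frac1{A_2}\int e^{\theta^\top s-2\psi(\theta)}d\theta .
$$
The statistic $H$ adapts the method of mixtures (Robbins, 1970) and the products used in betting tests of a mean (Waudby-Smith & Ramdas, 2024). We need three bounds.

*First, $H$ is small under $\beta$.* The Taylor coefficients of $(1-\epsilon z)^{-\gamma}$ are nonnegative, and $(1-\epsilon)^\gamma\ge1-\gamma\epsilon=1/2$. So, for $|z|\le1$,
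$$
(1-\epsilon z)^{-\gamma}\le1+z/2+\{(1-\epsilon)^{-\gamma}-3/2\}z^2\le1+z/2+z^2/2 .
$$
By independence, $E_\beta\prod_i(1-\epsilon\theta^\top Z_i)^{-\gamma}\le e^{\psi(\theta)}$ on $\mathcal P$. Jensen's inequality then gives
$$
E_\beta(H^\gamma)\le A_1/A_2. \tag{S3}
$$

*Second, $H$ is large when the mean is displaced.* Let $Q$ be any law under which the $Y_i$ are independent, and put $s=\epsilon\sum_iE_QZ_i$. Let $\nu$ be the probability measure with density proportional to $e^{\theta^\top s-2\psi(\theta)}$, and let $V_\theta=e^{\theta^\top s}\prod_i(1-\epsilon\theta^\top Z_i)$. Then $H=\mathcal L(s)\int V_\theta^{-1}d\nu$, so $1/H\le\mathcal L(s)^{-1}\int V_\theta\,d\nu$. Independence and $1-z\le e^{-z}$ give $E_QV_\theta\le1$ on $\mathcal P$. Hence
$$
E_Q(1/H)\le1/\mathcal L(s). \tag{S4}
$$

*Third, $1/\mathcal L$ has a small integral.* We use a midpoint argument like that of Nazarov (2012); sharp inequalities of this kind are due to Nakamura & Tsuji (2024). Fix $\theta_1\in\mathcal P$ and substitute $\theta=(\theta_1+\theta_2)/2$ in $\mathcal L$. Since $\psi$ is convex and even,
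$$
A_2\mathcal L(s)\ge2^{-p}e^{\theta_1^\top s/2-\psi(\theta_1)}\int e^{\theta_2^\top s/2-\psi(\theta_2)}d\theta_2\ge2^{-p}A_1e^{\theta_1^\top s/2-\psi(\theta_1)}.
$$
Maximizing over $\theta_1$ and applying the functional Santaló inequality,
$$
\int\frac{ds}{\mathcal L(s)}\le4^p\frac{A_2}{A_1}\int e^{-\psi^*}\le(8\pi)^p\frac{A_2}{A_1^2}. \tag{S5}
$$

Let $\mu(b)$ be the mean of $\sum_iZ_i$ under $L_b^o$. The map $\mu$ is injective, with Jacobian matrix $J^o(b)$. Using (3), (S4) and (S5) in turn,
$$
\begin{aligned}
E_\beta(S^o/H)&\le(4/\sqrt\pi)^p|J(\beta)|^{-1/2}\int\sum_y\frac{L_b^o(y)}{H(y)}\,|J^o(b)|\,db\\
&\le(4/\sqrt\pi)^p|J(\beta)|^{-1/2}\int_{\Re^p}\frac{d\mu}{\mathcal L(\epsilon\mu)}
\ \le\ \frac{(32\sqrt2\,\gamma)^p}{q(\beta)}\,\frac{A_2}{A_1}.
\end{aligned}
$$
By Hölder's inequality, the left side of (S2) is at most $\{E_\beta(S^o/H)\}^{\gamma/(1+\gamma)}\{E_\beta(H^\gamma)\}^{1/(1+\gamma)}$. After inserting (S3), the ratio $A_2/A_1\le1$ appears with exponent $(\gamma-1)/(\gamma+1)\ge0$. Since $32\sqrt2<46$, (S2) follows. □

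### S3 Proofs of Proposition 1 and Corollary 1

Define $\rho(b)=|J(b)|^{1/2}/q(b)$, so that
$$
\rho(b)^{-1}=(2\pi)^{-p/2}\int_{\mathcal P}\exp\{-\theta^\top J(b)\theta/2\}\,d\theta . \tag{S6}
$$

For Proposition 1 i), let $s=1+2r$. Multiplying the exponent in (S6) by $s$ shows that
$$
q(\beta)\ge s^{-p/2}\,\mathrm{pr}\{\max_i(x_i^\top\zeta)^2\le s\}.
$$
It suffices to bound the last probability below by $2^{-p}$. If $r=p\,v(\beta)$, it is at least $\mathrm{pr}(\chi^2_p\le2p)\ge1/2$.

Otherwise let $\epsilon_i=\mathrm{pr}\{(x_i^\top\zeta)^2>s\}$. If $r=v(\beta)\log(2n/p)$, the Gaussian tail bound gives $\epsilon_i\le p/(2n)$. If $r=1/\min_iw_i(\beta)$, Markov's inequality gives $\epsilon_i\le w_i(\beta)x_i^\top J(\beta)^{-1}x_i/2$. In both cases $\epsilon_i\le1/2$ and $\sum_i\epsilon_i\le p/2$. By Šidák (1967), the centred Gaussian probability of an intersection of symmetric slabs is at least the product of their probabilities. Here that product is $\prod_i(1-\epsilon_i)\ge4^{-\sum_i\epsilon_i}\ge2^{-p}$.

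For ii), $J(\beta)\preceq J(0)$ implies $\rho(\beta)\le\rho(0)$. Also $l(\beta)\le0$. Therefore
$$
\Lambda(\beta)+\log q(\beta)=\sup_bl^\dagger(b;1/2)-l(\beta)-\log\rho(\beta)\ge-N\log2+\log q(0).
$$

The first claim of Corollary 1 follows from Theorem 1 with $\gamma=1$. For the second, write $\pi_i=\sin^2\vartheta_i$ with $0<\vartheta_i<\pi/2$. Then $w_i^{1/2}=m_i^{1/2}\sin(2\vartheta_i)/2$, and so
$$
\theta^\top J(b)\theta\le2\theta^\top J(\beta)\theta+2\Delta^2\qquad(\theta\in\mathcal P).
$$
Restricting (S6) to $\mathcal P/2$ gives $\rho(b)\le2^pe^{\Delta^2/4}\rho(\beta)$. Hence, with $t=4p+2\log(1/\alpha)$, the event $b\in\mathcal C_\alpha$ implies
$$
l(b)-l(\beta)\ge\tfrac12\log|J(\beta)|-\log\rho(b)-t\ge\log q(\beta)-p\log2-\Delta^2/4-t .
$$
Finally,
$$
E_\beta\, e^{\{l(b)-l(\beta)\}/2}=\prod_i\cos^{m_i}\{\vartheta_i(b)-\vartheta_i(\beta)\}\le e^{-\Delta^2/2},
$$
and Markov's inequality gives the result. □

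### S4 Proof of Theorem 2

In this section $c$ and $C$ denote positive constants that depend only on $a$ and $v$.

**Upper bounds.** Inequality (S2) with $\gamma=1$ and Jensen's inequality give, for any offsets,
$$
E_\beta\log S^o\le4p+\log\{1/q(\beta)\}. \tag{S7}
$$

Let $a\ge1/2$. Replacing $(x_i,Y_i)$ by $(-x_i,1-Y_i)$ where necessary, assume that $\pi_i(\beta)\le1/2$. Put $z_i=x_i^\top J(\beta)^{-1}x_i/(1+v)\in[0,1]$ and $o_i=-z_i$. Since $|(\log\omega)'|\le1$, we have $|J(b)|\le e^p|J^o(b)|$.

Let $\tau=\mathrm{tr}\{J(\beta)^{-1}J(b)\}/p$. Then $|J(b)|/|J(\beta)|\le\tau^p$, and
$$
\log\frac{L_b(Y)}{L_b^o(Y)}=\sum_iY_iz_i+\sum_i\log\{1-\pi_i(b)(1-e^{-z_i})\}\le\sum_iY_iz_i-\frac{p\tau}{2(1+v)},
$$
because $1-e^{-z_i}\ge z_i/2$ and $\pi_i(b)\ge w_i(b)$. It follows that
$$
\Lambda_a(\beta)\le\log S^o+\frac p2+\sum_iY_iz_i+p\sup_{\tau>0}\Big\{(a-\tfrac12)\log\tau-\frac\tau{2(1+v)}\Big\}.
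$$
The supremum is finite, and $E_\beta\sum_iY_iz_i\le2\sum_iw_i(\beta)z_i\le2p$. By (S7), $E_\beta\Lambda_a(\beta)\le Cp+\log\{1/q(\beta)\}$. Proposition 1 now gives the upper bound in ii). It also bounds the mean uniformly in $N$, which implies uniform tightness because $\Lambda_a\ge0$.

For $a<1/2$, we have $\Lambda_a\le(1-2a)\Lambda_0+2a\Lambda_{1/2}$. The upper bound follows from $E_\beta\Lambda_0(\beta)\le p\log(eN/p)$, which is Proposition 2.1 of Chardon et al. (2026).

**Lower bounds: building blocks.** In a block-diagonal design, $\Lambda_a$ is the sum of the nonnegative block statistics, and $v(\beta)$ is the largest block value. Put $\kappa=\lceil12/v\rceil$.

A *filler* is a one-parameter block with $x=1$, total $\kappa$ and true coefficient zero. It has $v(\beta)=4/\kappa\le v$. Its statistic is positive when $y=\kappa$, since the derivative of $l^\dagger$ at zero is then $\kappa/2$. Adding fillers to Example 1 completes the proof of i). A design made of $p$ fillers gives $B_a\ge cp$ whenever $N\ge\kappa p$. In ii) we may therefore assume that the logarithmic factor exceeds any given constant.

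A *ring* has rows $(1,u_k)$, $k=1,\ldots,M$, each with total $\kappa$, and true coefficients $(-\log M,0,0)$. Its information lies between $\kappa I/4$ and $\kappa I$. It has exactly one event with probability $\kappa\{M/(M+1)\}^{\kappa M}\ge\kappa e^{-\kappa}$. If that event is at row $j$, then *focusing* the ring means changing its coefficients to $(-R,Ru_j)$, where $R=M^2$. The linear predictors become $-d_{jk}$. By (2), the log-likelihood increases by at least $\log M-2\kappa$.

**Lower bound for $a<1/2$.** Give a ring a fourth covariate equal to zero, with true coefficient $-R$. Add extra rows $(0,u_k,1)$ with totals one, and the row $(0,0,0,1/R)$ with total $\kappa R^2$. Since $1/6\le\omega(1)\le1/4$, we have $\kappa I/6\preceq J(\beta)\preceq(\kappa+1)I$. All rows have squared length at most two, so $v(\beta)\le v$. There are at most $3\kappa M^4$ trials.

With probability at least $\kappa e^{-\kappa}/2$, the ring has exactly one event, at row $j$ say, and the extra rows have none. Obtain $b$ from $\beta$ by focusing the ring. The extra rows then also have linear predictors $-d_{jk}$, so $l(b)-l(\beta)\ge\log M-2\kappa-2$.

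The rows $(1,u_j,0)$, $(0,u_j,1)$, $(0,u_{j+1},1)$ and $(0,0,0,1/R)$ have determinant $\pm\sin(2\pi/M)/R$. Their weights at $b$ are at least $\kappa/4$, $1/4$, $\omega(2\pi^2)$ and $\kappa R^2/6$. So $|J(b)|\ge c/M^2$ by the Cauchy–Binet formula, and $\Lambda_a\ge(1-2a)\log M-C$ on this event.

Take $\lfloor p/4\rfloor$ such blocks with $M=\lfloor\{N/(3\kappa p)\}^{1/4}\rfloor$, and complete the design with fillers. This gives $B_a\ge cp\log(N/p)$.

**Lower bound for $a\ge1/2$.** Let $k=3d$ be large and take $M=\lfloor k^{1/8}\rfloor$, so that $R\le k^{1/4}$. Put
$$
d_0=\lceil d\kappa e^{-\kappa}/2\rceil,\qquad D=\frac{2d_0R^2+(d-d_0)\log^2M}{2k},\qquad \tau=k\log2+D-\log k .
$$
Note that $D\le k^{1/2}/2$. Place $d$ rings on disjoint triples of coordinates, and add one further coordinate with true coefficient $-\tau$. Include extra rows $x_s=(k^{-1/2}s,1)$, $s\in\{-1,1\}^k$, with totals one. Include also the anchor row $(0,\ldots,0,1)$ with total $\lceil\kappa e^\tau\rceil$; its weight lies in $[\kappa/4,\kappa+1]$. For large $k$ there are at most $e^k$ trials.

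For any $b$ with last component $-\tau$,
$$
\sum_se^{x_s^\top b}=ke^{-D}\prod_{t=1}^k\cosh(k^{-1/2}b_t). \tag{S8}
$$
We use the bounds $x^2/2-x^4/12\le\log\cosh x\le x^2/2$. At $\beta$, they show that (S8) is at most $k\exp\{-d_0R^2/(2k)\}$, which tends to zero. So, for large $k$, $\kappa I/4\preceq J(\beta)\preceq(\kappa+2)I$ and $v(\beta)\le8/\kappa\le v$. With probability tending to one, the extra rows have no events and at least $d_0$ rings have exactly one event.

On this event, obtain $b$ by focusing exactly $d_0$ of those rings. Then $\sum_{t\le k}b_t^2=2kD$ and $|b_t|\le k^{1/4}$ for $t\le k$, so (S8) lies in $[ke^{-1/12},k]$. In particular,
$$
l(b)-l(\beta)\ge d_0(\log M-2\kappa)-k .
$$
Also $x_s^\top b\le k^{3/4}-\tau\le0$, so the weight of $x_s$ is at least $e^{x_s^\top b}/4$. Under the distribution on $s$ proportional to $e^{x_s^\top b}$, the components of $s$ are independent, with variances at least $1/\cosh^2(1)$. A second-moment matrix dominates the corresponding covariance matrix, so the extra rows contribute at least $c\,\mathrm{diag}(I_k,0)$ to $J(b)$. With the anchor row, $J(b)\succeq cI$. Hence $\Lambda_a\ge d_0\log M-Ck$ on the event, and $E_\beta\Lambda_a\ge ck\log k$ for large $k$.

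Choose $k$ as the largest multiple of three with $k+1\le\min\{p,\log(N/p)\}$. Take $\lfloor p/(k+1)\rfloor$ such blocks and complete the design with fillers. It has at most $pe^k\le N$ trials, and gives $B_a\ge cp\log k$. □

### S5 Proof of Theorem 3

Exchanging successes and failures reduces the log-log link to the complementary log-log link. Put $\varphi_1=-\log G$ and $\varphi_0=-\log(1-G)$. For the probit and complementary log-log links, there is a constant $K$ with the following properties.

(a) $\varphi_y''\ge\omega/K$ for $y=0,1$.

(b) $\omega(\eta)\le K\omega(\eta')$ whenever $\eta'$ is in the smallest interval containing $\eta$, $-1$ and $1$.

(c) $\lambda\ge1/K$, $\lambda$ is monotone in each tail, and
$$
\int_{-\infty}^\eta\omega\le K\lambda(\eta)G(\eta),\qquad\int_\eta^\infty\omega\le K\lambda(\eta)\{1-G(\eta)\}.
$$

The functions $\varphi_y''$, $\omega$ and $\lambda$ are smooth and positive, so only the tails need checking. For the probit link, as $\eta\to\infty$, we have $\lambda\sim\eta$, $\lambda'\to1$, $\omega\sim\varphi_1''\sim\eta g(\eta)$ and $\varphi_0''\to1$; the other tail is symmetric. For the complementary log-log link, with $u=e^\eta$, we have $\lambda=u/(1-e^{-u})$, $\omega=u^2/(e^u-1)$ and $\varphi_0''=u$. The ratio $\varphi_1''/\omega$ tends to $1/2$ as $u\to0$ and to $1$ as $u\to\infty$. Properties (a)–(c) follow.

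**The Laplace inequality.** Let $O_y(b)=\sum_i\varphi''_{y_i}(x_i^\top b)x_ix_i^\top$ be the observed information. We verify (S1) for $f_i(t)=\varphi_y(\eta+t)-\varphi_y(\eta)$ and $w_i=\omega(\eta)$. Suppose that $\eta\le0$; the other case is obtained by reversing directions.

By (a) and (b), $f_i''\ge w_i/K^2$ on $[0,1-\eta]$, and $f_i'$ increases over this interval by at least $c_1=K^{-1}\int_0^1\omega$. For $0\le s\le c_1$, the supremum defining $f_i^*\{f_i'(0)+s\}$ is therefore attained in this interval, and is at most $K^2s^2/(2w_i)$. Since $w_ih$ is bounded, (S1) holds with a constant $c_0$ that depends only on the link. Lemmas 1 and 2 give
$$
\sup_bL_b(y)|J(b)|^{1/2}\le(2/c_0)^p\int L_b(y)|O_y(b)|\,db. \tag{S9}
$$

**A statistic that is small under $\beta$.** By a linear reparameterization, assume that $J(\beta)=I$. Write $\eta_i^0=x_i^\top\beta$, $\pi_i^0=G(\eta_i^0)$ and $Z_i=\lambda(\eta_i^0)(Y_i-\pi_i^0)x_i$. Then $\|Z_i\|^2\le v$ and $\sum_i\mathrm{cov}_\beta(Z_i)=I$. With $\bar\lambda=\lambda\circ G^{-1}$, define
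$$
r_i(\eta)=\frac1{\lambda(\eta_i^0)}\int_0^1\bar\lambda[\pi_i^0+s\{G(\eta)-\pi_i^0\}]\,ds,
$$
so that $r_i(\eta)\lambda(\eta_i^0)\{G(\eta)-\pi_i^0\}=\int_{\eta_i^0}^\eta\omega$.

As $\eta$ increases through $\Re$, the argument of $\bar\lambda$ increases from $(1-s)\pi_i^0$ to $1-(1-s)(1-\pi_i^0)$. By monotonicity in the tails, the supremum and the total variation of $\bar\lambda$ on an interval are each at most a constant plus the sum of its two endpoint values. Integrating over $s$ and using (c), the supremum and total variation of $r_i$ are at most a constant $K_1$ that depends only on the link. Put
$$
U=\sup_b\Big\|\sum_ir_i(x_i^\top b)Z_i\Big\|+\sum_i\|Z_i\|^2 .
$$

Each $r_i$ is a difference of nondecreasing functions $r_i^+$ and $r_i^-$ with values in $[0,2K_1]$, and $r_i^\pm=\int_0^{2K_1}1(r_i^\pm>s)\,ds$. For fixed $s$ and sign, the sets $A_b=\{i:r_i^\pm(x_i^\top b)>s\}$ record which of a fixed collection of half-spaces contain $b$. They therefore form a class of Vapnik–Chervonenkis dimension at most $p$. Symmetrization and the entropy bound for such classes (van der Vaart & Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4) give, for each coordinate $t$ and an absolute constant $C$,
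$$
E_\beta\sup_b\Big|\sum_{i\in A_b}Z_{it}\Big|\le Cp^{1/2}E_\beta\Big(\sum_iZ_{it}^2\Big)^{1/2}\le Cp^{1/2}.
$$
Hence $E_\beta U\le C_1$, where $C_1$ depends only on $p$ and the link.

**Integration over $b$.** Put
$$
\mu(b)=\sum_ix_i\int_{\eta_i^0}^{x_i^\top b}\omega=E_b\sum_ir_i(x_i^\top b)Z_i .
$$
This map is injective, with Jacobian matrix $J(b)$. Let $Q$ be a product law that agrees with $L_b$ in all but $p$ coordinates. Under $Q$, the mean of $\sum_ir_i(x_i^\top b)Z_i$ is within $2pK_1v^{1/2}$ of $\mu(b)$.

Let $\theta$ have length $\epsilon=1/(2K_1v^{1/2})$ and satisfy $\theta^\top\mu(b)=\epsilon\|\mu(b)\|$. The positive variable $\prod_i\{1-r_i(x_i^\top b)\theta^\top Z_i\}$ has $Q$-mean at most $\exp\{p-\epsilon\|\mu(b)\|\}$. On $\{U\le u\}$ it is at least $\exp(-\epsilon u-\epsilon^2K_1^2u)$, since $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$. Therefore
$$
Q(U\le u)\le C_2e^{-\epsilon\|\mu(b)\|},
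$$
where $C_2$ depends only on $p$, $v$, $u$ and the link.

Now $E_b\varphi''_{Y_i}(x_i^\top b)=\omega(x_i^\top b)$. By the Cauchy–Binet formula, $L_b(y)|O_y(b)|/|J(b)|$ is thus a mixture of such laws $Q$. So (S9) gives
$$
E_\beta\{e^{\Lambda(\beta)}1(U\le u)\}\le(2/c_0)^pC_2\int_{\Re^p}e^{-\epsilon\|\mu\|}d\mu=C_3 .
$$
Hence $\mathrm{pr}_\beta\{\Lambda(\beta)>t\}\le C_1/u+C_3e^{-t}$. Choosing first $u$ and then $t$ large proves uniform tightness.

**Failure for $a<1/2$.** Multiply all totals in Example 1 by an integer $\ell$. Let $\eta_\ell=G^{-1}(1/\ell)$ and $s_\ell=1/\lambda(\eta_\ell)$, and write the coefficients as $(\eta_\ell,0,0)+s_\ell b$. For both links and every real $z$, as $\ell\to\infty$,
$$
\ell\,G(\eta_\ell+s_\ell z)\to e^z,\qquad s_\ell\lambda(\eta_\ell+s_\ell z)\to1 .
$$
So, for fixed $M$, the probabilities of the counts, the information for $b$, and $v(\beta)$ converge to those of the Poisson model with means $m_ie^{x_i^\top b}$. The calculation in Example 1 applies to that model, with $\log(1+e^\eta)$ and $\omega(\eta)$ both replaced by $e^\eta$. Take $\kappa>9/v$ and, for each $M$, take $\ell$ sufficiently large. □

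### S6 Proof of Theorem 4

In Section S2, take $Z_i=T_i-E_\beta T_i$ and let $\mathcal P$ be the polytope that defines $q(\beta)$. Then $|\theta^\top Z_i|\le1$ on $\mathcal P$, and (S3)–(S5) hold as before. Only (3) needs replacing.

Fix $b_0$, and let $T=\sum_iT_i$ have mean $\mu_0$ and covariance $J$ under $b_0$. All expectations below are under $b_0$. If $t$ is the observed value of $T$, the function in Lemma 1 is $f(\delta)=\log Ee^{\delta^\top(T-t)}$. Consider the compact convex set
$$
\mathcal K=\big\{E\{\xi(T-\mu_0)\}:\ \xi=\xi(T)\ge0,\ E\xi^2\le1\big\}.
$$
For such $\xi$, the variable $1+\xi-E\xi$ is a probability density relative to the law at $b_0$. It gives $T$ the mean $\mu_0+E\{\xi(T-\mu_0)\}$, and its Kullback–Leibler divergence from that law is at most $\log(1+\mathrm{var}\,\xi)\le\log2$. By Jensen's inequality, $f^*\le\log2$ on $\mu_0-t+\mathcal K$.

Taking $\xi$ to be the positive and negative parts of $\theta^\top(T-\mu_0)$ shows that $\mathcal K-\mathcal K$ contains the ellipsoid $\{J\theta:\theta^\top J\theta\le1\}$. This ellipsoid has volume at least $(2/\sqrt p)^p|J|^{1/2}$. Rogers & Shephard (1957) prove that $\mathrm{vol}(\mathcal K-\mathcal K)\le\binom{2p}p\mathrm{vol}(\mathcal K)$ for convex bodies, and $\binom{2p}p\le4^p/2$. Hence $\int e^{-f^*}\ge(2\sqrt p)^{-p}|J|^{1/2}$.

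By Lemma 1, (3) holds with $\sqrt\pi/4$ replaced by $1/(4\sqrt p)$. The constant $32\sqrt2$ in Section S2 becomes $32(2\pi p)^{1/2}<81\sqrt p$. □
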